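# Doubly Exponential Savings for Estimating Rare Outcomes with Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels are needed to estimate the mean $\mu$ of a rare binary outcome to within a constant factor, when covariates are free and the outcome is predicted by a member of a hypothesis class. The guarantee of Morimoto, Goldin and Ho (2025) needs at least of order $\log(1/\mu)$ labels to reach this accuracy, and it assumes exponential savings in classification. We determine the true order of growth for every class. Without noise there are exactly three possibilities: $O(1)$, $(1+o(1))\log_2\log(1/\mu)$ and $\Theta(1/\mu)$. The cost depends on a one-sided star number $s_0$, which can be finite when classification has no exponential savings. This dependence is additive: in the middle case we prove a lower bound of order $\min\{s_0,1/\mu\}+\log\log(1/\mu)$ and match it, uniformly over classes, up to a factor $\log\log\log(1/\mu)$. Under arbitrary noise, we make the remainder term of Morimoto et al. proportional to $\mu^2$, apart from a floor $\exp(-2^{\Omega(N/s_0)})$ after $N$ labels. Both the double exponential and the division by $s_0$ are unavoidable.

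## 1 Introduction

Many population means of interest are prevalences of rare conditions. For these, an estimate is useful only if its error is small compared with $\mu=\mathbb E[Y]$ itself. Simple random sampling (SRS) needs about $1/\mu$ labels to see one positive case. An analyst who has covariates $X$ and can choose which units to label may hope to do much better.

Morimoto, Goldin and Ho (2025) propose PartiBandits for such an analyst. It actively learns a classifier from a class $\mathcal C$ and then stratifies by the predictions. Assuming that excess classification error decays almost exponentially, they state the guarantee
$$
(\widehat\mu-\mu)^2=\tilde O\left(\frac{\nu+\exp(-cN/\log N)}{N}\right), \tag{1}
$$
where $N$ is the label budget and $\nu$ is the best error in $\mathcal C$. Their application is a prevalence in health records, but the remainder in (1) does not shrink with the prevalence. Even when $\nu=0$, it falls below $\mu^2$ only for $N\gtrsim\log(1/\mu)$. We study how far this can be improved, and for which classes.

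There are two difficulties. First, the right stratum to sample depends on the order of magnitude of $\mu$, and there are $\log(1/\mu)$ orders to consider. Second, a search over these orders receives lopsided evidence. One positive label proves that a group of units contains a case, but proving that it contains none may take many labels. A good search must rely on negative answers that it has not verified.

### 1.1 Summary of Contributions

We make four contributions. First, we give an algorithm, AuditSearch, and a nearly matching lower bound for every class (Theorems 1 and 2). They yield three possible rates, and the middle rate has leading constant one whatever the class (Corollary 1). Second, we give an unbiased estimator, ZoomStrata, that keeps the noise term of (1) and scales its remainder by $\mu^2$, up to a doubly exponentially small floor (Theorem 3). Third, we show that the floor cannot be made of a smaller order. We also give a class for which tolerating noise in the sense of (1) changes the cost from the sum $s_0+\log\log(1/\mu)$ to the product (Theorem 4). Fourth, we show that the three rates persist when positives are randomly under-reported (Theorem 5).

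## 2 Related Work

We draw on two literatures. The first is active learning theory. Hanneke and Yang (2015) show that the star number $\mathfrak s$ decides whether distribution-free classification has exponential savings. Our two parameters are, up to an additive one, the star number and eluder dimension centered at the zero function (Li et al., 2022; Hanneke, 2024). Our Lemma 2 is a one-sided form of Hanneke and Yang's bound on the disagreement coefficient. Zhou, Rong and Lin (2026) show that bounded $\mathfrak s$ allows exact identification on a finite pool at essentially the coding cost. On a pool of $1/\mu$ points, that cost is already $\log_2(1/\mu)$ for thresholds. Work on active mean estimation (Aznag et al., 2026; Zrnic and Candès, 2024; Morimoto et al., 2025) measures absolute error or variance. We know of no earlier characterization for relative error.

The second is approximate counting. If one query reveals whether an arbitrary group contains a positive, then doubly logarithmically many queries suffice (Stockmeyer, 1983; Falahatgar et al., 2016). Cohen (1997) estimates sizes from the first positive in a random order. We use both ideas, and they lead fairly directly to $O(s_0\log\log(1/\mu))$ labels. Our main technical step removes the factor $s_0$. Its closest precedent is Gao et al. (1993), who find the maximum of $d$ numbers in $\{1,\dots,L\}$ with $\Theta(d+\log L)$ queries to individual numbers. That problem corresponds to the single class $\mathcal O_d$ defined below. Our search walks on a tree and backtracks, as in Feige et al. (1994).

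## 3 Notation and Problem Setups

### 3.1 Main Setup

The pool $(X_i,Y_i)_{i\ge1}$ is IID, with $Y_i\in\{0,1\}$. The analyst knows the marginal $P$ of $X$, sees the covariates, and requests labels adaptively. We count labels and not computation. The class $\mathcal C$ consists of binary classifiers, not all identically zero, and satisfies the usual measurability conditions (countability suffices). Let $\mathrm{er}(h)=\Pr(h(X)\ne Y)$ and $\nu=\inf_{h\in\mathcal C}\mathrm{er}(h)$. Constants $c,C>0$ are absolute unless stated otherwise.

Points $x_1,\dots,x_k$ with witnesses $h_1,\dots,h_k\in\mathcal C$ form

- a *star* if $h_i(x_i)=1$ and $h_i(x_j)=0$ for all $j\ne i$;
- a *ladder* if $h_i(x_i)=1$ and $h_i(x_j)=0$ for all $j<i$.

Let $s_0$ and $e_0$ be the suprema of the sizes of stars and ladders. Then $\mathrm{VC}(\mathcal C)\le s_0\le e_0$ and $s_0\le\mathfrak s+1$. Our running example on $\mathbb R^d$ is
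$$
\mathcal O_d=\big\{x\mapsto\mathbf 1\{x^{(a)}\ge t_a\text{ for some }a\le d\}:t\in\mathbb R^d\big\}.
$$
It has $e_0=\infty$ and $s_0=d$. Indeed, each point of a star is the unique maximizer of some coordinate, and the unit vectors form a star.

For $\mu_0\in(0,1)$, let $\Lambda(\mu_0)$ be the least budget with which, for every $P$, some estimator satisfies
$$
\Pr\big(|\widehat\mu-\mu|\le\mu/2\big)\ge0.9 \tag{2}
$$
whenever $Y=h(X)$ for some $h\in\mathcal C$ and $\mu\ge\mu_0$.

Theorem 3 alone uses a classification routine. The following holds trivially with $\rho\equiv1$.

**Assumption 1 (Classification Routine).** For every distribution of $(X,Y)$, the routine $\mathcal S$ uses $n$ labels and returns a binary classifier with $\mathrm{er}(\widehat h)\le2\nu+\rho(n)$, with probability at least $0.99$.

### 3.2 Setup for the Search Subroutine

Let $T$ be the first index with $Y_T=1$. It is geometric with mean $1/\mu$, so
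$$
\Pr\left(\frac1{100\mu}\le T\le\frac{100}\mu\right)\ge0.98. \tag{3}
$$
Let $K$ be the set of indices whose labels have been revealed to be $0$. An index $i$ is *live* if some $g\in\mathcal C$ has $g(X_i)=1$ and vanishes at all indices in $K\cup\{1,\dots,i-1\}$.

The procedure $\mathrm{Scan}(m,k)$ tries to decide whether $T\le m$. If $m=\infty$, or a positive label is already known at an index at most $m$, it answers *yes* at no cost. Otherwise it repeatedly requests the label of the **largest** live index at most $m$, updating $K$ each time. It answers *yes* on seeing a $1$. It answers *no* after $k$ zeros, or when no such index remains. A *yes* is always correct.

Finally, when $s_0<\infty$, Lemma 2 gives for each $r>0$ a set $D_r$ with $P(D_r)\le s_0r$. Up to null sets, it contains $\{h=1\}$ for every $h\in\mathcal C$ with $P(h=1)\le r$. It depends only on $P$ and $\mathcal C$. We put $D_0=\emptyset$, and strata of mass zero contribute zero to all estimates.

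## 4 Algorithms and Performance Guarantees

We begin with the search, under little or no noise, and then allow arbitrary noise. Full proofs appear in the Appendix.

### 4.1 AuditSearch

Put
$$
\ell=\big\lceil\log_2\big(10+\min\{e_0,\log_2(1/\mu_0)\}\big)\big\rceil.
$$
When $s_0<\infty$, also put
$$
\lambda=1+\ln\min\{s_0,\ell\},\qquad W=s_0\lambda,\qquad B=\lceil(\ell/W)^{1/3}\rceil,\qquad k_0=\lceil s_0/\ell\rceil.
$$

**Algorithm 1 (AuditSearch).** *Require:* $\mathcal C$, $\mu_0$ and an accuracy $\varepsilon$.

1. Let $M$ be the least power of two that is at least $100/\mu_0$. List as $m_1<\dots<m_L$ the powers of two $m\le M$ for which $(m/2,m]$ initially contains a live index. Set $m_0=0$, and $m_j=\infty$ for $j>L$.
2. Let $\mathrm{Compare}(j)$ return $\mathrm{Scan}(m_j,Z)$. The depth $Z\in\{k_0,\dots,s_0\}$ is drawn afresh at each call, with
$$\Pr(Z\ge i)=\frac{k_0}{B\lambda\,i}\qquad(k_0<i\le s_0).$$
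3. Start at the root of a $2^B$-ary tree of height $H=\lceil\ell/B\rceil$, with leaves $1,\dots,2^{BH}$. Repeat:
   - At an internal node with leaves $a,\dots,b$, call $\mathrm{Compare}(a-1)$. On *yes*, move to the parent. Otherwise choose a child by $B$ bisection steps using Compare, going left on *yes*.
   - At a leaf $a$, call $\mathrm{Scan}(m_{a-1},s_0)$. On *yes*, move to the parent. Otherwise stop with $\widehat T=m_a$.
4. Put $D=D_{400/\widehat T}$ and request $\lceil Cs_0/\varepsilon^2\rceil$ fresh labels from $P(\cdot\mid D)$.

*Output:* $P(D)$ times their average, or $0$ if the budget in Theorem 1 runs out.

**Theorem 1.** *Let $s_0<\infty$ and $0<\varepsilon\le1/2$. Suppose $\mu\ge\mu_0$ and $\nu\le10^{-5}\varepsilon\mu_0$. With a budget of*
$$
\ell+C\left(\ell^{2/3}W^{1/3}+W+s_0/\varepsilon^2\right)
$$
*labels, AuditSearch has $|\widehat\mu-\mu|\le\varepsilon\mu$ with probability at least $0.9$.*

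Most comparisons are cut short, so some of their negative answers are false. Suppose a comparison needs $i>k_0$ labels to find its positive. It runs that long with probability proportional to $1/i$. When it does, the descending order of the scan permanently lowers the star number of the remaining problem by at least $i-1$. Every opportunity for a false answer therefore uses up a fixed expected amount of a resource that starts at no more than $s_0$. This bounds the expected number of false answers, however long the search lasts.

**Theorem 2 (Lower Bound for Every Class).** *For every $\mathcal C$ and $\mu_0$,*
$$
\Lambda(\mu_0)\ge\max\left\{\ell-6,\ \tfrac18\min\{s_0,1/\mu_0\}-1\right\}.
$$

**Corollary 1 (Three Rates).** *With $S=\min\{s_0,1/\mu_0\}$, every class satisfies*
$$
c(\ell+S)-C\le\Lambda(\mu_0)\le C(\ell+S\log\ell).
$$
*For a fixed class, as $\mu_0\to0$,*
$$
\Lambda(\mu_0)=\begin{cases}O(1)&\text{if }e_0<\infty,\\ (1+o(1))\log_2\log(1/\mu_0)&\text{if }s_0<\infty=e_0,\\ \Theta(1/\mu_0)&\text{if }s_0=\infty.\end{cases}
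$$

### 4.2 ZoomStrata

A guarantee like (1) must hold without knowledge of $\nu$. The search then cannot begin deep in the pool, where the few live indices may all carry wrong labels. It has to approach $T$ from below.

**Algorithm 2 (ZoomStrata).** *Require:* $\mathcal C$, $\mathcal S$ and a budget $N\ge5$. Put $n=\lfloor N/5\rfloor$ and $J=\lfloor n/(2s_0)\rfloor$.

1. **Stage 0: Find the scale.** Request $Y_1,\dots,Y_n$. If one is positive, put $\widehat T=T$. Otherwise call $\mathrm{Scan}(n2^{2^j},s_0)$ for $j=0,\dots,J-1$, stopping at the first *yes*. Bisect on the exponent to find an integer $a$ with *no* at $n2^{a-1}$ and *yes* at $n2^a$, and put $\widehat T=n2^a$. If no scan says *yes*, put $\widehat T=\infty$. Let $D=D_{400/\widehat T}$.
2. **Stage 1: Classify inside $D$.** Run $\mathcal S$ with $n$ labels on fresh data conditioned on $X\in D$, obtaining $\widehat h$.
3. **Stage 2: Estimate.** Let $\bar R$ be the average of $Y-\widehat h(X)$ over $n$ fresh points in $D$. Let $\bar Y$ be the average of $Y$ over $n$ fresh points outside $D$.

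*Output:* $\widehat\mu=P(D\cap\{\widehat h=1\})+P(D)\bar R+P(D^c)\bar Y$.

**Theorem 3.** *Let $s_0<\infty$ and let Assumption 1 hold. For every distribution of $(X,Y)$, ZoomStrata uses at most $N$ labels and is unbiased. With probability at least $0.9$,*
$$
(\widehat\mu-\mu)^2\le C\left(\frac{\nu+\min\{1,s_0\mu\}^2\rho(n)}N+\frac{\exp\big(-c\,2^{N/(10s_0)}\big)}{N^2}\right).
$$

*Result Intuition.* Stage 0 finds a stratum of mass $O(s_0\mu)$ that contains all the predictable positives. An absolute error inside this stratum becomes a relative error for the population.

*Proof Sketch.* If its scans are correct, Stage 0 looks at only $O(1/(N\mu^2))$ pool points. A wrong label is unlikely to occur among them unless $\mu^2\lesssim\nu/N$. In that case, missing every positive costs no more than the noise term already allows.

Two choices of $\mathcal S$ give the following. Here the constants may depend on $\mathcal C$.

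**Corollary 2 (Finite Star Number).** *If $\mathfrak s<\infty$, then with probability at least $0.9$,*
$$
(\widehat\mu-\mu)^2\le C\,\frac{\nu+\mu^2\exp(-cN/\log N)}N+C\exp(-2^{cN}).
$$

**Corollary 3 (Without Savings in Classification).** *If only $s_0<\infty$, then with probability at least $0.9$,*
$$
(\widehat\mu-\mu)^2\le C\left(\frac\nu N+\frac{\mu^2\log N}{N^2}+\exp(-2^{cN})\right).
$$

The floor remains even if the other two terms are greatly relaxed.

**Theorem 4 (Lower Bound on the Floor).** *Let $A\ge1$ and $\phi>0$. Suppose an estimator with $N\ge1$ labels satisfies, for every distribution of $(X,Y)$,*
$$
\Pr\big((\widehat\mu-\mu)^2\le A\nu+\mu^2/16+\phi\big)\ge0.9.
$$

*(a) If $e_0=\infty$, then $\phi\ge\exp(-C2^N)$.*

*(b) If $s_0>8(N+1)$, then $\phi\ge c/N^2$.*

*(c) If $\mathcal C=\mathcal O_d$, then $\phi\ge\exp\big(-C\,9^{N/d}\log(32Ad)\big)$.*

Thus for $\mathcal O_d$, with $A$ and $d$ fixed, a floor of $\mu_0^2$ costs $\Omega(d\log\log(1/\mu_0))$ labels as $\mu_0\to0$. Without noise, the leading term does not depend on $d$.

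One kind of noise can be handled even when $\nu$ is of the same order as $\mu$.

**Theorem 5 (Under-Reported Positives).** *Let $s_0<\infty$ and $\mu\ge\mu_0$. Suppose that*
$$\alpha h(x)\le\Pr(Y=1\mid X=x)\le h(x)$$
*for some $h\in\mathcal C$ and a known $\alpha\in(0,1]$. Then for $0<\varepsilon\le1/2$, a budget of $Cs_0\ell/\alpha+C_{s_0,\alpha}/\varepsilon^2$ labels gives $|\widehat\mu-\mu|\le\varepsilon\mu$ with probability at least $0.9$.*

Noiseless labels are a special case of this model, so the three orders of growth in Corollary 1 carry over.

## 5 Illustration

The table compares the distribution-free, noiseless costs of classifying to error $\mu_0$ and of estimating a prevalence of at least $\mu_0$. The dimension $d\ge2$ is fixed. The classification column follows from Hanneke and Yang (2015), since $\mathfrak s=\infty$ in every row but the first.

| $Y=1$ when | $s_0$ | Classification | $\Lambda(\mu_0)$ |
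|---|---|---|---|
| one score exceeds a cutoff | $1$ | $\Theta(\log(1/\mu_0))$ | $\sim\log_2\log(1/\mu_0)$ |
| any of $d$ scores exceeds its cutoff | $d$ | $\Omega(1/\mu_0)$ | $\sim\log_2\log(1/\mu_0)$ |
| any of $d$ scores leaves its normal range | $2d$ | $\Omega(1/\mu_0)$ | $\sim\log_2\log(1/\mu_0)$ |
| $\langle w,X\rangle\ne0$ | $d$ | $\Omega(1/\mu_0)$ | $O(1)$ |
| one score falls inside an interval | $\infty$ | $\Omega(1/\mu_0)$ | $\Theta(1/\mu_0)$ |

In the middle three rows, classification is hard because a few negatives can hide among many positives. Such errors hardly affect relative accuracy, so a uniform classification guarantee asks for too much.

Morimoto et al. also consider an outcome that is $0$ below a threshold and Bernoulli$(1/4)$ above it. There $\nu=\mu$, so a bound of $\nu/N$ requires about $1/\mu$ labels for relative accuracy. Theorem 5 requires $O(\log\log(1/\mu_0))$.

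## Appendix

### Proofs

We first prove three lemmas. Fix a bound $M$ on the finite sizes scanned. At any time, let $u$ be the largest integer at most $M$ such that no positive has been revealed among the first $u$ indices. Let $\Delta$ be the largest size of a star among $X_1,\dots,X_u$ whose witnesses vanish on $K$. Then $0\le\Delta\le s_0$. Also $\Delta$ never increases, since $K$ only grows and $u$ only falls.

**Lemma 1.**

*(a) The points requested in one scan form a star. Hence a scan of any depth requests at most $s_0$ labels.*

*(b) If the labels on $K\cup\{1,\dots,m\}$ agree with some $h\in\mathcal C$, then $\mathrm{Scan}(m,s_0)$ is correct.*

*(c) If a scan finds a positive at its $k$-th request, then $\Delta$ falls by at least $k-1$.*

*Proof.* Revealing a zero ends the liveness of that index and creates no new live indices. So the requests are strictly decreasing, say $i_1>\dots>i_k$. Let $g_a$ witness that $i_a$ was live when requested. It vanishes on the initial $K$, on $i_1,\dots,i_{a-1}$, and on every index below $i_a$. This proves (a).

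For (b), suppose $T\le m$ and no positive at an index at most $m$ is yet known. Then $h$ keeps $T$ live, so a scan of unlimited depth can end only with *yes*. By (a), depth $s_0$ suffices.

For (c), take a star attaining the new value of $\Delta$. Its indices lie below $i_k$, and its witnesses vanish on $i_1,\dots,i_{k-1}$, which now belong to $K$. Conversely, $g_1,\dots,g_{k-1}$ vanish on this star. Adding $i_1,\dots,i_{k-1}$ therefore gives a star that counts toward the old value of $\Delta$. ∎

**Lemma 2.** *If $s_0<\infty$, the sets $D_r$ described in Section 3.2 exist.*

*Proof.* Take a finite union of sets $\{h=1\}$, each of mass at most $r$, and discard redundant sets one at a time. Each remaining set has a point lying in no other, and these points form a star. So the union has mass at most $s_0r$. The same bound follows for countable unions. Let $D_r$ be a countable union of maximal mass. Adding one more set cannot increase its mass, which gives the containment. ∎

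**Lemma 3.** *Let $k$ atoms of $P$ be split into $G$ groups of equal size. Suppose masses are equal within groups and differ by a factor greater than $3$ between groups. Consider the $k$ labelings that are positive on exactly one of these atoms and zero elsewhere. If an estimator with $N$ labels satisfies (2) for all of them, then $N/k+1/G\ge0.9$.*

*Proof.* Choose the positive atom uniformly, and fix the covariates and the estimator's random seed. When all answers are zero, the estimator visits at most $N$ atoms. Its output on that run is accurate for at most one group, because the intervals $[\mu/2,3\mu/2]$ of different groups are disjoint. So it succeeds on at most $N+k/G$ labelings. ∎

**Proof of Theorem 1.** Choose $h\in\mathcal C$ with error $\nu'\le2\cdot10^{-5}\varepsilon\mu_0$. Since $M\le200/\mu_0$, the first $M$ labels agree with $h$ with probability at least $0.99$. Condition on such a pool and its labels, so that only the depths $Z$ are random.

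The initially live indices form a ladder. Hence $L\le\min\{e_0,1+\log_2M\}$, and $L+1\le2^\ell$. Let $j^*$ be the least $j$ with $T\le m_j$, which is a leaf of the tree. If $T\le M$, then $T$ is initially live, so $T\le m_{j^*}<2T$.

*Correctness of the walk.* The largest leaf $b$ under the current node always satisfies $j^*\le b$, because $b$ decreases only after a *yes*. By Lemma 1(b), the walk can therefore stop only at $j^*$.

A move involving no false answer brings the walk one edge closer to $j^*$. It goes to the parent if $j^*<a$, and to the correct child otherwise. Any other move increases the distance by at most one. If $F$ is the number of false answers, there are at most $H+2F$ moves.

*Number of false answers.* Call a comparison *deep* if its true answer is *yes* and an unlimited scan would need $i>k_0$ requests to give it. The number $i\le s_0$ is determined before $Z$ is drawn. Only deep comparisons can be answered falsely. By Lemma 1(c), a deep comparison lowers $\Delta$, in conditional expectation, by at least
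$$
(i-1)\,\frac{k_0}{B\lambda i}\ge\frac{k_0}{2B\lambda}.
$$
The total decrease of $\Delta$ is at most $s_0$. Summing over comparisons gives
$$
\mathbb E[F]\le2BW/k_0. \tag{4}
$$

*Number of labels.* Let $Q$ count the calls to Compare and the leaf scans that answer *yes*. Then $Q\le(B+1)(H+2F)$. By Lemma 1(c), the leaf scans that answer *yes* reveal at most $s_0$ zeros in total. The final leaf scan costs at most $s_0$. Thus Step 3 uses at most $k_0(B+1)H+V$ labels, where
$$
V=2k_0(B+1)F+\sum_t(Z_t-k_0)+2s_0\ge0
$$
and the sum runs over calls to Compare.

Since $1\le B\le\ell$, we have $(B+1)H\le\ell+\ell/B+B+1\le4\ell$. With $k_0\le1+s_0/\ell$, this gives
$$
k_0(B+1)H\le\ell+\ell/B+B+1+4s_0. \tag{5}
$$
Since $s_0/k_0\le\min\{s_0,\ell\}$,
$$
\mathbb E[Z-k_0]\le\frac{k_0\ln(s_0/k_0)}{B\lambda}\le\frac{k_0}B.
$$
Each depth is drawn after the decision to make the call, so $\mathbb E\sum_t(Z_t-k_0)\le k_0\mathbb E[Q]/B$. Using (4) and (5),
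$$
\mathbb E[V]\le8B^2W+\frac{4\ell+4s_0+8B^2W}B+2s_0\le C\left(\frac\ell B+B^2W\right).
$$
By Markov's inequality, (5) and the choice of $B$, Step 3 ends within $\ell+C(\ell^{2/3}W^{1/3}+W)$ labels with probability at least $0.99$.

*Accuracy.* On the event (3) we have $T\le M$, so $r=400/\widehat T$ lies in $[2\mu,\,4\cdot10^4\mu]$. Since $P(h=1)\le\mu+\nu'\le2\mu$, the set $D$ contains $\{h=1\}$ up to a null set. With $n'$ labels in Step 4, the output has conditional mean in $[\mu-\nu',\mu]$. Its conditional variance is at most $P(D)\mu/n'\le4\cdot10^4s_0\mu^2/n'$. For a large enough constant in Step 4, Chebyshev's inequality gives error at most $\varepsilon\mu$ with probability at least $0.99$. The failure probabilities sum to at most $0.05$. ∎

**Proof of Theorem 2.** Let $k=\min\{e_0,\lfloor\log_8(1/\mu_0)\rfloor\}$. If $k=0$, then $\ell=4$ and the first bound is trivial. Otherwise take a ladder of size $k$ and give $x_i$ mass $w_i$ proportional to $8^{-i}$. The prevalence $\mu_i$ of $h_i$ lies in $[w_i,8w_i/7]$. Hence $\mu_i\ge\mu_0$ and $\mu_i\ge7\mu_{i+1}$, so an estimator satisfying (2) identifies $i$ with probability $0.9$. With the covariates and seed fixed, it has at most $2^N$ possible outputs. Thus $2^N\ge0.9k$. Since $\ell\le1+\log_2(13+3k)\le5+\log_2k$, we get $N\ge\ell-6$.

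For the second bound, let $k$ be the largest even integer at most $\min\{s_0,1/(3\mu_0)\}$. The bound is trivial if $k=0$. Otherwise take a star of size $k$. Give half its points mass $2/(5k)\ge\mu_0$ and the others four times that mass. Lemma 3 with $G=2$ gives $N\ge0.4k\ge\frac18\min\{s_0,1/\mu_0\}-1$. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 2. For the upper bounds, use SRS with $C/\mu_0$ labels if $s_0>1/\mu_0$. Otherwise use Theorem 1 with $\varepsilon=1/2$, noting that $\ell^{2/3}W^{1/3}\le\ell+W$. For a fixed class with $s_0<\infty$, the quantity $W$ is bounded, so the budget is $\ell+O(\ell^{2/3})$. ∎

**Proof of Theorem 3.** Stage 0 requests $n$ labels and makes at most $2J$ scans, so it costs at most $2n$. The other stages cost $3n$. Given Stages 0 and 1, the output has mean $\mu$. If $\mu=0$, then $D=\emptyset$ and $\widehat\mu=0$ almost surely, so assume $\mu>0$.

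Put $\tau=n^{-2}2^{-2^J}$ and choose $h\in\mathcal C$ with error $\nu'\le\nu+\tau$. Work on the event (3). A *yes* is always correct, so $\widehat T\ge T$ whatever the noise. Hence $P(D)\le\min\{1,\,4\cdot10^4s_0\mu\}$.

*Inside $D$.* The conditional error of $h$ is at most $\nu'/P(D)$. By Assumption 1, with probability $0.99$,
$$
\Pr\big(\widehat h(X)\ne Y,\ X\in D\big)\le2\nu'+P(D)\rho(n).
$$
The variance of $P(D)\bar R$ is then at most $(2\nu'+P(D)^2\rho(n))/n$. Its squared deviation from its mean is at most $100$ times this, with probability $0.99$.

*Outside $D$.* Let $\beta=\Pr(Y=1,X\notin D)\le\mu$. The estimate $P(D^c)\bar Y$ is nonnegative, with mean $\beta$ and variance at most $\beta/n$. Use the better of Markov's and Chebyshev's inequalities. With probability $0.99$, its squared error is at most $10^4\min\{\beta^2,\beta/n\}$.

We show that this minimum is $O(\nu'/n+\tau)$. Put $M_*=2\cdot10^4/(n\mu^2)$. If $\nu'\ge\mu$, then $\beta/n\le\nu'/n$. If $\nu'M_*>0.01$, then $\beta^2\le\mu^2\le2\cdot10^6\nu'/n$.

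In the remaining case, all labels up to index $M_*$ agree with $h$ with probability at least $0.99$. Assume they do. If $T\le n$, then $\widehat T=T$. If $T>n$, the first size $n2^{2^j}$ that reaches $T$ is at most $\max\{2n,T^2/n\}\le M_*$. By Lemma 1(b) and induction, every scan is correct and none goes beyond that size. So one of two things happens.

- $\widehat T\le2T$. Then $400/\widehat T\ge2\mu\ge P(h=1)$, so $D$ contains $\{h=1\}$ up to a null set, and $\beta\le\nu'$.
- $\widehat T=\infty$. Then $T^2>n^22^{2^J-1}$, including when $J=0$. So $\beta^2\le\mu^2\le10^4/T^2\le2\cdot10^4\tau$.

The failure probabilities sum to at most $0.06$. Finally, $n\ge N/10$ and $J\ge N/(10s_0)-3/2$, which gives the stated form. ∎

**Proof of Corollaries 2 and 3.** Let $v\le s_0$ be the VC dimension. By Theorem 5.4 of Hanneke (2014), RobustCAL reaches error $\nu+\xi$ with probability $0.99$, without knowing $\nu$, once its budget is at least
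$$
C\theta\left(\frac{\nu^2}{\xi^2}+\log\frac1\xi\right)\left(v\log\theta+\log\log\frac1\xi\right).
$$
Here logarithms are truncated below at one, and $\theta$ is the disagreement coefficient at radius $\nu+\xi$. Hanneke and Yang (2015) show that $\theta\le\max\{\mathfrak s,1\}$. Taking $\xi=\nu+\rho(n)$ verifies Assumption 1 with $\rho(n)=C\exp(-cn/\log n)$, for constants depending on $\mathcal C$.

For any VC class, empirical risk minimization on $n$ random labels has error at most $2\nu+Cv\log(2n)/n$ with probability $0.99$, by the relative deviation bounds of Vapnik (1998). Substitute each routine into Theorem 3. ∎

**Proof of Theorem 4.** The estimator satisfies (2) whenever $A\nu$ and $\phi$ are both at most $\mu^2/16$. We may assume $\mu_0:=4\sqrt\phi<1$, and then $\Lambda(\mu_0)\le N$. Theorem 2 gives $\log_2(1/\mu_0)\le2^{N+6}$ in case (a), and $1/\mu_0\le8(N+1)$ in case (b).

For (c), put $G=2\lceil N/d\rceil+2$ and $w_j=(32Ad)^{-3^j}$. For $a\le d$ and $1\le j\le G$, let $x_{a,j}$ be $j$ times the $a$-th unit vector, and give it mass $w_j$. Put the remaining mass at the origin.

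Suppose $x_{a,j}$ is the only positive point, so that $\mu=w_j$. Take the classifier with $t_a=j$ and all other cutoffs equal to $G+1$. It errs only on the points $x_{a,i}$ with $i>j$. Therefore
$$
A\nu\le2Aw_j^3\le\mu^2/16.
$$
If $\phi\le w_G^2/16$, then (2) holds for all $dG$ such labelings. This contradicts Lemma 3, because $N/(dG)+1/G\le3/4$. So $\phi>w_G^2/16$, and $3^G\le81\cdot9^{N/d}$ completes the proof. ∎

**Proof of Theorem 5.** For a finite list of points, define its *guard set* as the points that a complete scan of the list would request, starting from $K=\emptyset$, if all labels were zero. By Lemma 1(a) and (b), it has at most $s_0$ points, and any member of $\mathcal C$ that is positive somewhere on the list is positive on one of them.

Put $t=\lceil5/\alpha\rceil$ and $p=P(h=1)$, so that $\alpha p\le\mu\le p$. To *test* a size $m$, draw $m$ fresh points and remove $t$ guard sets in succession. Request their labels and say *yes* if any is positive. This costs at most $s_0t$ labels.

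If $mp\le0.1$, the test says *no* with probability at least $0.9$. If $mp\ge20s_0t$, Chebyshev's inequality gives at least $s_0t$ points with $h=1$, with probability at least $0.98$. Each guard set then contains such a point. The guard sets depend only on covariates, so the test says *yes* with probability at least $0.98-(1-\alpha)^t\ge0.9$.

Put $R=200s_0t$ and $m_j=R^{100j+U}$ for $j\ge0$, where $U$ is uniform on $\{0,\dots,99\}$. The interval $(0.1/p,\,20s_0t/p)$ contains at most one power of $R$. With probability at least $0.99$ it contains no $m_j$. The tests are then independent comparisons with $j^*=\min\{j:m_jp>0.1\}$, each correct with probability at least $0.9$.

As $h$ ranges over members of $\mathcal C$ with $p\ge\mu_0$, the index $j^*$ takes at most $2+\log_2(1/\mu_0)$ values. It also takes at most $2e_0$ values. To see this, choose one classifier for every second value. Their prevalences decrease by factors of at least $R^{100}$, so each is positive at a point where all later ones vanish. These points form a ladder.

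Feige et al. (1994) locate an element of an ordered set of size $L$ with probability $0.99$, using $O(1+\log L)$ comparisons of this reliability. So $O(\ell)$ tests find $j^*$. Then $r=R^{100}/m_{j^*}$ satisfies $p\le r\le10R^{100}\mu/\alpha$. Almost all positives lie in $D_r$, which has mass at most $C_{s_0,\alpha}\mu$. Sampling $C_{s_0,\alpha}/\varepsilon^2$ labels there finishes the proof as in Theorem 1. ∎

### Additional Notes

**Note 1 (Adversarial noise proportional to $\mu$).** Theorem 5 needs the noise to be random. For $0<\eta\le1/2$, repeat the construction of Theorem 4(c) with $d=1$, $w_j=(\eta/2)^j$ and $G=\lfloor\log(1/\mu_0)/\log(2/\eta)\rfloor$. Every labeling has $\nu\le\eta\mu$ and $\mu\ge\mu_0$, and Lemma 3 gives $N\ge0.9G-1$. So at any fixed $\eta$, even thresholds require $\Omega(\log(1/\mu_0))$ labels.

**Note 2 (Confidence).** The median of $O(\log(1/\delta))$ independent runs meets any of our error bounds with probability $1-\delta$, although it need not be unbiased.

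**Note 3 (What remains open).** We do not know whether the factor $\log\ell$ in the uniform upper bound of Corollary 1 is necessary. It affects neither the three rates nor the leading constant. We have not optimized the other constants or run experiments.
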